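# How Much Content Diversity Can an Exposure Game Sustain?

Claude

*Autonomous unpublished manuscript*

## Abstract

Creators who compete for exposure under a softmax recommender form clusters in simulations. We determine how much clustering the *exposure game* of Hron et al. (2023) forces. Fix the embedding dimension $d\ge2$, let consumers have norm at most one, and count items that are pairwise more than $\delta$ apart. With non-negative embeddings and temperature $\tau$, every pure or local equilibrium has $O((1+1/\tau)\delta^{2-d})$ such items, for any number of producers. For small $\tau$ and sufficiently many producers, we construct non-negative games that have a strict pure equilibrium and in which every pure equilibrium has $\Omega(\min\{1/\tau,1/\delta\}\delta^{2-d})$ such items. This order is optimal. Without non-negativity, suitable games with many producers attain the full packing number of the sphere at every temperature. If the number of producers is not a power of two and the temperature exceeds an explicit threshold, then *every* content profile is a strict equilibrium for some distribution of unit-norm consumers. The exception is necessary: in the plane, this statement fails at all high temperatures for each power of two from 32 on.

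## 1 Introduction

In 2019, researchers working on YouTube described a recommender that explores by sampling videos from a softmax over embedding scores (Chen et al., 2019). The temperature of such a softmax is chosen to help the algorithm learn. It also determines how much a creator gains by serving a narrow audience, and so it affects what gets produced.

Hron et al. (2023) introduced *exposure games* to study this effect. They proved that, for a fixed bounded audience with non-zero mean, identical content is an approximate equilibrium at high temperature. At lower temperatures their simulations produced several clusters of identical items, and they suggested that a multi-cluster version of their theorem might hold. They also noted that they understood the effect of non-negative embeddings only in two dimensions.

We show that these two questions are linked. Non-negativity removes exactly one dimension from the set that equilibrium content can fill (Section 2). The table gives the largest possible number of equilibrium items, over all audiences and all numbers of producers. It assumes a small temperature $\tau$, and constants depend on $d$.

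| Embeddings | Items pairwise more than $\delta$ apart | Distinct items |
|---|---|---|
| non-negative, $d=2$ | $\Theta(\min\{1/\tau,1/\delta\})$ | $\Theta(1/\tau)$ |
| non-negative, $d\ge3$ | $\Theta(\min\{1/\tau,1/\delta\}\,\delta^{2-d})$ | unbounded |
| unconstrained, $d\ge 2$ | $\Theta(\delta^{1-d})$ | unbounded |

In Section 3 we ask whether a high temperature, by itself, excludes any content in unconstrained games. For unit-norm consumers in the plane and more than 16 producers, it does so precisely when the number of producers is a power of two.

### 1.1 Setting and the diversity measure

There are $n\ge2$ producers. Producer $i$ chooses an item $s_i\in S^{d-1}$, where $d\ge2$. Consumers $c\in\mathbb R^d$ follow a *demand distribution* $P_c$. For a temperature $\tau>0$, write $\beta=1/\tau$. The utility of producer $i$ is

$$u_i(s)=\mathbb E[p_i(c)],\qquad p_i(c)=\frac{e^{\beta\langle c,s_i\rangle}}{Z(c)},\qquad Z(c)=\sum_{j=1}^n e^{\beta\langle c,s_j\rangle}.$$

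Throughout, $\|c\|\le1$ almost surely, and $c$ is not almost surely zero. The norm bound fixes the unit of temperature. A game is *non-negative* if $P_c$ is supported in $[0,\infty)^d$. All our constructions use consumers of norm exactly one.

A profile $s$ is a *pure Nash equilibrium* (PNE) if no producer gains by changing their item. It is *strict* if every change loses utility. It is a *critical point* if $\nabla_{s_i}u_i(s)$ is a multiple of $s_i$ for each $i$. Critical points include all PNE, all local equilibria, and all stationary points of gradient ascent on the sphere.

**Definition 1.** Let $0<\delta\le1$. A set is *$\delta$-separated* if its pairwise distances exceed $\delta$. The *diversity* $N_\delta(s)$ is the largest size of a $\delta$-separated subset of $\{s_1,\dots,s_n\}$.

The parameter $\delta$ plays the role of the tolerance used when counting clusters numerically. Trivially $N_\delta(s)\le M_d(\delta)$, where $M_d(\delta)=\Theta(\delta^{1-d})$ is the largest size of a $\delta$-separated subset of the sphere.

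### 1.2 Related work

The closest work is Hron et al. (2023). Besides their high-temperature result, they show that two producers in a non-negative softmax game coincide at any PNE, and they give a four-producer example with two clusters. Agglomeration under logit demand goes back to de Palma et al. (1985). Jagadeesan et al. (2022) characterize when a single genre is an equilibrium in a hardmax model with production costs. Frongillo et al. (2026) study equilibria of position games with many players, and Lovett & Fu (2026) study stability and niche formation under gradient dynamics. We know of no earlier non-trivial bound on the diversity of softmax exposure games that holds for all $n$, $d$ and $\tau$.

Our methods owe most to work on Gaussian mixtures. The atoms of the nonparametric maximum likelihood estimator maximize a single function (Lindsay, 1983). For data in $[-A,A]$, counting complex zeros bounds their number by $O(A^2)$ (Polyanskiy & Wu, 2020; see also Dytso et al., 2020). Mixtures with means in $[-A,A]^m$ can have $\Omega(A^{2m})$ modes (Kashyap & Krishnapur, 2020; also Polyanskiy & Wu for $m=1$). Under the analogy $A\approx\tau^{-1/2}$ and $m=d-1$, these results correspond to our planar upper bound and to our lower bound at $\delta\approx\tau$. We borrow from them the idea of hiding a rapid oscillation in an almost flat mixture.

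In higher dimensions, Polyanskiy & Sellke (2025) use spherically symmetric data to make the estimator's support unbounded. Proposition 1 uses the same symmetry. Han et al. (2026) prove support bounds in probability in all dimensions.

These results concern mixtures and a concave optimization problem, so they do not directly apply to a game with finitely many players. We add exact finite-player equilibria, an upper bound uniform in $n$, and the sharp joint dependence on $\tau$ and $\delta$ in every dimension. Our zero count uses classical pluripotential theory and is analogous to the nodal tube estimate of Jakobson & Mangoubi (2009). Section 3 is in the spirit of the Sonnenschein–Mantel–Debreu theorem (Debreu, 1974).

## 2 Diversity of equilibria in exposure games

This section gives matching upper and lower bounds on diversity. All proofs are in Appendix A.

### 2.1 One landscape for all producers

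Each producer faces different competitors, and hence a different objective. A single function nevertheless governs all of them. Fix a profile $s$ with normalizer $Z$, and define its *landscape* $F$ by

$$q_v(c)=\frac{e^{\beta\langle c,v\rangle}}{Z(c)},\qquad F(v)=\mathbb E\big[q_v-\tfrac12q_v^2\big].$$

**Lemma 1.** Let $p_i^v(c)$ be the exposure probability of producer $i$ after a unilateral move to $v\in S^{d-1}$. Then

$$u_i(v,s_{\setminus i})-u_i(s)=F(v)-F(s_i)-\mathbb E\big[(q_v-q_{s_i})^2(\tfrac12-p_i^v)\big],\tag{1}$$

and $\nabla_{s_i}u_i(s)=\nabla F(s_i)$. If $n-1>e^{2\beta}$, the support of $P_c$ spans $\mathbb R^d$, and every $s_i$ maximizes $F$ on the sphere, then $s$ is a strict PNE.

The term $\mathbb E[q_v]$ is the analogue of Lindsay's function. The quadratic correction makes the first-order conditions exact for every $n$.

### 2.2 Non-negative games

With non-negative consumers, the landscape cannot be flat. Making this quantitative limits the size of its critical set.

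**Theorem 1.** For each $d\ge2$ there is a constant $C_d$ such that, for all $n\ge2$, $\tau>0$ and $\delta\in(0,1]$, every critical point $s$ of a non-negative game satisfies

$$N_\delta(s)\le C_d\,(1+1/\tau)\,\delta^{2-d}.$$

For $d=2$ the bound does not involve $\delta$. However many producers compete, they create only $O(1+1/\tau)$ distinct items. This is a multi-cluster theorem valid at every temperature.

The kernel $e^{\langle c,v\rangle/\tau}$ has angular width about $\sqrt\tau$, so one might hope to improve the bound to $\tau^{-(d-1)/2}$. The next result shows that this is false.

**Theorem 2.** For each $d\ge2$ there are $\kappa_d,\tau_d\in(0,1]$ with the following property. Let $\tau\le\tau_d$, let $\delta\in(0,1]$, and let $n$ be sufficiently large in terms of $d,\tau,\delta$. Then some non-negative $n$-producer game with unit-norm consumers has a strict PNE, and **every** PNE $s$ of this game satisfies

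$$N_\delta(s)\ge\kappa_d\min\{1/\tau,1/\delta\}\,\delta^{2-d}.$$

The construction spreads items over up to order $1/\tau$ nested $(d-2)$-spheres, with many producers sharing each item. Above two dimensions, there are also equilibria in which no item is shared.

**Proposition 1.** For each $d\ge3$ there is a non-negative distribution of unit-norm consumers such that, for every $\tau\le1/5$ and all $n\ge n_0(\tau)$, the game has a strict PNE with $n$ distinct items.

Here consumers are uniform on the circle inscribed in an octant, and the items form a regular $n$-gon. The example covers $d=3$ and $\tau=0.1$, one of the parameter settings simulated by Hron et al.

### 2.3 Unconstrained games

Without non-negativity, the trivial bound is attained exactly.

**Theorem 3.** Let $d\ge2$, $\tau>0$ and $\delta\in(0,1]$. For all sufficiently large $n$, some $n$-producer game with unit-norm consumers has a strict PNE, and every PNE $s$ of this game satisfies $N_\delta(s)=M_d(\delta)$.

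Combining Theorems 1–3 with the trivial bound quantifies the effect of non-negativity in every dimension.

**Corollary 1.** For $\tau\le\tau_d$, restricting to non-negative games multiplies the largest diversity attainable at a PNE by $\Theta(\min\{1,\delta/\tau\})$, with constants depending only on $d$.

## 3 What an audit can infer from the temperature alone

An auditor may know that an algorithm explores heavily without knowing the demand distribution. Can the auditor then exclude any content profile? Define

$$\gamma_n=\min_{k\in\mathbb Z,\,k\ge0}\Big|1-\frac{2^k}{2n}\Big|\in[0,\tfrac13].$$

This number vanishes exactly when $n$ is a power of two.

**Theorem 4.** Suppose that $n\ge3$ is not a power of two and that $\tau\ge16\sqrt d/\gamma_n$. Then every profile in $(S^{d-1})^n$ is a strict PNE for some demand distribution with a positive continuous density on $S^{d-1}$.

For example, $\tau\ge48\sqrt d$ suffices for all of $n=3,6,12,24,\dots$ This is consistent with the high-temperature theorem of Hron et al., which fixes $P_c$ before increasing $\tau$. Our distribution depends on $\tau$.

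The proof makes the landscape constant. At high temperature, the two terms of $F$ respond to a spherical harmonic of degree $k$ in the approximate ratio $1:2^k/(2n)$. They cancel when $2n=2^k$, and this cancellation is a real obstruction.

**Theorem 5.** Let $d=2$ and let $n\ge32$ be a power of two. For every sufficiently large $\tau$, some profile of $n$ distinct items is not a critical point for any demand distribution on the unit circle.

**Corollary 2.** Let $d=2$ and $n>16$, and let $\tau$ be sufficiently large in terms of $n$. Then every profile is a strict PNE for some distribution of unit-norm consumers if and only if $n$ is not a power of two.

## 4 Discussion

At small temperatures, a bound on the number of distinct items that holds for all audiences and all $n$ exists only for non-negative planar games. In higher dimensions, non-negativity still removes one dimension of diversity. An audit should therefore report cluster counts at several tolerances, since the count can depend polynomially on the tolerance.

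Our results have several limitations. The lower bounds are worst-case, and apart from Proposition 1 the demand distributions are tuned to the parameters. They do not predict that typical data will show such diversity. We have not determined the least $n$ needed in Theorems 2 and 3, or optimized the dependence on $d$. Theorem 1 concerns exact critical points, and does not cover approximate or mixed equilibria. Theorem 5 uses the unit-norm restriction, and leaves open $n\in\{4,8,16\}$ and $d\ge3$.

## A Proofs

**Notation.** Let $\sigma$ be the uniform probability measure on $S^{d-1}$, and define

$$K_\beta w(v)=\int e^{\beta\langle c,v\rangle}w(c)\,d\sigma(c).$$

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. By the Funk–Hecke formula, $K_\beta$ acts on $\mathcal H_k$ as multiplication by

$$\lambda_k(\beta)=\Gamma(\tfrac d2)\big(\tfrac2\beta\big)^{d/2-1}I_{k+d/2-1}(\beta)=\Gamma(\tfrac d2)\sum_{j\ge0}\frac{(\beta/2)^{k+2j}}{j!\,\Gamma(k+j+d/2)}>0,\tag{2}$$

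where $I_\nu$ is the modified Bessel function. Every $f\in\mathcal H_k$ satisfies

$$\|f\|_\infty\le(\dim\mathcal H_k)^{1/2}\|f\|_2\le d^{k/2}\|f\|_2.\tag{3}$$

### A.1 The landscape

**Proof of Lemma 1.** Fix $c$, and put $p=q_{s_i}$, $\Delta=q_v-q_{s_i}$ and $p'=p_i^v$. Then $p'=(p+\Delta)/(1+\Delta)$, so $p'-p=\Delta(1-p')$. Applying this identity twice gives

$$p'-p=\Delta(1-p)-\Delta^2(1-p').$$

The integrand of $F(v)-F(s_i)$ is $\Delta(1-p)-\Delta^2/2$. Subtracting proves (1). Direct differentiation gives

$$\nabla F(v)=\beta\,\mathbb E[q_v(1-q_v)c],\tag{4}$$

which equals $\nabla_{s_i}u_i(s)$ at $v=s_i$.

If $n-1>e^{2\beta}$, then $p'\le e^{2\beta}/(e^{2\beta}+n-1)<1/2$. If the consumers span $\mathbb R^d$ and $v\ne s_i$, then $\Delta\neq0$ with positive probability. Hence (1) is negative whenever also $F(v)\le F(s_i)$. ∎

### A.2 The upper bound

We use two classical facts (Demailly, 2012, Chapters I and III).

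- A plurisubharmonic function on $\mathbb C^m$ that depends only on $\operatorname{Im}z$, and is not identically $-\infty$, is a finite convex function of $\operatorname{Im}z$.
- (Lelong's bound.) If $g\not\equiv0$ is entire and $g(a)=0$, then the positive measure $\Delta\log|g|$ gives the ball $B(a,\rho)\subset\mathbb C^m$ mass at least $\kappa\rho^{2m-2}$. Here $\Delta$ is the Laplacian and $\kappa>0$ depends only on $m$.

**Lemma 2.** Let $g$ be entire on $\mathbb C^m$ and $2\pi$-periodic in each variable. Put $r=\pi\sqrt m+2$. Suppose that $|g(0)|\ge1$, and that $|g(z)|\le e^A$ whenever $\|\operatorname{Im}z\|\le r$. Then, for $\delta\le1$, every $\delta$-separated set of zeros in the real torus $\mathbb T^m=(\mathbb R/2\pi\mathbb Z)^m$ has at most $CA\delta^{1-m}$ points, where $C$ depends only on $m$.

*Proof.* Constants $C$ depend only on $m$ and may change from line to line. Define

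$$R(y)=\int_{\mathbb T^m}\big(A-\log|g(x+\mathrm iy)|\big)\,dx.$$

Up to an affine change, this is the Ronkin function of $g$. An average of real translates of $\log|g|$ is plurisubharmonic, so $R$ is concave by the first fact. It is non-negative for $\|y\|\le r$.

The function $A-\log|g|$ is superharmonic and non-negative on $B(0,r)$, and is at most $A$ at the origin. This ball contains $[-\pi,\pi]^m+\mathrm i\{\|y\|\le2\}$. The mean value inequality therefore gives $\int_{\|y\|\le2}R\le CA$.

If $\|y_0\|\le2$, concavity gives $R\ge R(y_0)/2$ on the unit ball centered at $y_0/2$. Thus $0\le R\le CA$ on $\{\|y\|\le2\}$. By concavity again, $R$ is $CA$-Lipschitz on $\{\|y\|\le1\}$.

Choose a smooth $\chi(y)\ge0$ that equals one for $\|y\|\le\delta/2$, is supported in $\|y\|<\delta$, and has $\|\nabla\chi\|\le C/\delta$. View $\mu=\Delta\log|g|$ as a measure on $\mathbb T^m\times\mathbb R^m$. Then

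$$\mu\{\|y\|\le\delta/2\}\le\int\chi\,d\mu=-\int R\,\Delta\chi\,dy=\int\langle\nabla R,\nabla\chi\rangle\,dy\le CA\delta^{m-1}.$$

The complex balls of radius $\delta/2$ around the given zeros are disjoint and lie in this strip. Each has mass at least $\kappa(\delta/2)^{2m-2}$. Dividing proves the claim. ∎

**Proof of Theorem 1.** By (4), $g_i=\nabla F(s_i)$ is a non-zero vector in the orthant. At a critical point, therefore, $s_i=\pm g_i/\|g_i\|$.

**(I) All signs are negative.** Since $p_i-p_j$ has the sign of $\langle c,s_i-s_j\rangle$,

$$0\le\beta\,\mathbb E\big[(p_i-p_j)(1-p_i-p_j)\langle c,s_i-s_j\rangle\big]=\langle g_i-g_j,s_i-s_j\rangle=-(\|g_i\|+\|g_j\|)(1-\langle s_i,s_j\rangle).$$

Hence all items coincide, and $N_\delta(s)=1$.

**(II) Some item lies in the orthant.** Then $Z\ge1+e^{-\beta}$. We also always have $ne^{-\beta}\le Z\le ne^\beta$. Relabel coordinates so that the second coordinate of $\mathbb E[c]$ is the largest, and call its value $\eta>0$. The entire function

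$$f(v)=v_1\,\partial_2F(v)-v_2\,\partial_1F(v)$$

vanishes at every $s_i$, because $\nabla F(s_i)$ is parallel to $s_i$.

At $v^0=(-1,0,\dots,0)$ we have $e^{-2\beta}/n\le q_{v^0}\le1/(1+e^{-\beta})$. By (4),

$$|f(v^0)|\ge\frac{\beta\eta\,e^{-3\beta}}{2n}.$$

For complex $v$ with $\|v\|\le\rho$, we have $|q_v|\le e^{(\rho+1)\beta}/n$, so

$$|f(v)|\le\frac{4\rho\beta\eta\,e^{2(\rho+1)\beta}}n.$$

Let $m=d-1$, and use the spherical coordinates

$$V(x)=-(\cos x_1,\ \sin x_1\cos x_2,\ \dots,\ \sin x_1\cdots\sin x_m).$$

The map $V$ is entire and periodic, and $V(0)=v^0$. It maps $\mathbb T^m$ onto $S^{d-1}$ and is 1-Lipschitz there. On $\|\operatorname{Im}z\|\le r$ its norm is at most some $\rho=\rho(d)$.

Lemma 2 thus applies to $g=(f\circ V)/f(v^0)$, with $A=\log(8\rho)+(2\rho+5)\beta$. Choosing one preimage of each item in a $\delta$-separated set gives a $\delta$-separated set of zeros of $g$. Hence $N_\delta(s)\le C_d(1+\beta)\delta^{2-d}$. ∎

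### A.3 The lower bounds

We first turn maximizers of a mixture into exact equilibria.

**Lemma 3.** Fix $\beta>0$ and a non-empty open $U\subseteq S^{d-1}$. Let $w$ be measurable, with $\frac12\le w\le\frac32$ on $U$ and $w=0$ elsewhere. Let $X$ be a non-empty $\delta$-separated set of global maximizers of $K_\beta w$ on the sphere. For all large $n$, some demand distribution on $U$ has a strict PNE with item set $X$, and all PNE $s$ of this game satisfy $N_\delta(s)\ge|X|$.

*Proof.* Constants may depend on everything except $n$.

**(I) Density.** The space $\mathcal V=\{K_\beta h:h\in C_c(U)\}$ is dense in $C^2(S^{d-1})$. Indeed, suppose a continuous functional $\Lambda$ annihilates $\mathcal V$. The real-analytic function $c\mapsto\Lambda(e^{\beta\langle c,\cdot\rangle})$ then vanishes on $U$, and hence on the whole sphere. By (2), $\Lambda$ annihilates every spherical harmonic, so $\Lambda=0$.

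Let $J:C^2(S^{d-1})\to\mathbb R^{d|X|}$ record the values and tangential gradients on $X$. It is onto, so its restriction to the dense subspace $\mathcal V$ is also onto. Choose a linear map $B:\mathbb R^{d|X|}\to C_c(U)$ with $JK_\beta B=\mathrm{Id}$.

**(II) Isolating the maximizers.** Put $H(v)=\prod_{x\in X}\|v-x\|^2$. Then $JH=0$, and $H$ is at least a positive multiple of $\operatorname{dist}(v,X)^2$. Taylor's theorem gives

$$Jf=0\quad\Longrightarrow\quad|f|\le C\|f\|_{C^2}\,H.\tag{5}$$

Take $h_j\in C_c(U)$ with $K_\beta h_j\to-H$ in $C^2$. Replacing $h_j$ by $h_j-BJK_\beta h_j$ preserves this convergence and makes $JK_\beta h_j=0$. By (5), some $h=h_j$ satisfies $K_\beta h\le-H/2$, with equality on $X$.

Fix $\varepsilon>0$ such that $w_\infty=w+\varepsilon h\ge1/4$ on $U$. With $G=K_\beta w_\infty$ and $G^*=\max K_\beta w$, we obtain

$$G\le G^*-\varepsilon H/2,\qquad G=G^*\text{ on }X.\tag{6}$$

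**(III) An exact equilibrium.** Divide $n$ producers as evenly as possible among the points of $X$, and let $Z_n$ be the resulting normalizer. Define

$$T_nf=K_\beta f-\tfrac12K_{2\beta}(f/Z_n).$$

Since $Z_n\ge ne^{-\beta}$, the operator $T_n-K_\beta$ has norm $O(1/n)$ from $L^\infty$ to $C^2$. Thus $JT_nB=\mathrm{Id}+O(1/n)$, and for large $n$ we can set

$$w_n=w_\infty+B(JT_nB)^{-1}J(G-T_nw_\infty).$$

Then $\|w_n-w_\infty\|_\infty=O(1/n)$, so $w_n>0$ on $U$. Moreover, $J(T_nw_n-G)=0$ and $\|T_nw_n-G\|_{C^2}=O(1/n)$. By (5) and (6), every point of $X$ maximizes $T_nw_n$ once $n$ is large.

Let $P_n$ have density proportional to $Z_nw_n$. The landscape of our profile is then a positive multiple of $T_nw_n$. By Lemma 1, the profile is a strict PNE for large $n$.

**(IV) All other equilibria.** For a probability measure $\nu$ on the sphere, put $z_\nu(c)=\int e^{\beta\langle c,v\rangle}d\nu(v)$. Let $\mu$ be uniform on $X$. Then $P_n$ converges in total variation to the distribution $P_\infty$ with density proportional to $z_\mu w_\infty$.

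Take any PNE $t^{(n)}$ under $P_n$, with empirical measure $\nu_n$, and let $\nu$ be a subsequential weak limit of the $\nu_n$. For $x\in X$, summing the equilibrium inequalities gives $\sum_iu_i(x,t^{(n)}_{\setminus i})\le1$. After each deviation the normalizer is $nz_{\nu_n}+O(1)$, and $z_{\nu_n}\to z_\nu$ uniformly along the subsequence. Passing to the limit and averaging over $x\in X$ yields

$$\mathbb E_{P_\infty}[z_\mu/z_\nu]\le1.$$

On the other hand, (6) gives

$$\mathbb E_{P_\infty}[z_\nu/z_\mu]=\frac{\int G\,d\nu}{\int G\,d\mu}\le1.$$

Since $a+1/a>2$ for positive $a\ne1$, we get $z_\nu=z_\mu$ on $U$. So $\nu-\mu$ annihilates $\mathcal V$, and $\nu=\mu$.

The equilibria $t^{(n)}$ were arbitrary. Hence, for any fixed neighborhoods of the points of $X$ and all large $n$, every PNE has an item in each neighborhood. Small enough neighborhoods give $N_\delta\ge|X|$. ∎

**Proof of Theorem 3.** Apply Lemma 3 with $U=S^{d-1}$ and $w=1$. The function $K_\beta w$ is constant, so $X$ may be any $\delta$-separated set of size $M_d(\delta)$. ∎

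For non-negative games, let $o=(1,\dots,1)/\sqrt d$ and $\alpha=\arcsin(1/\sqrt d)$. Let $\theta(v)$ be the angle between $v$ and $o$. The cap $U=\{\theta<\alpha\}$ lies in the orthant, because $\alpha$ is the angle between $o$ and each coordinate hyperplane.

**Lemma 4.** There are $\kappa,\beta_0>0$, depending only on $d$, such that the following holds for $\beta\ge\beta_0$ and integers $1\le L\le\kappa\beta$. There is a function $w$ on this cap, as in Lemma 3, for which $K_\beta w$ attains its global maximum everywhere on $L$ latitudes $\{\theta=\theta_j\}$. The angles $\theta_j$ lie in $[\alpha/4,\alpha/2]$ and are at least $\alpha/(8L)$ apart.

*Proof.* **(I) A target function.** Divide $[\alpha/4,\alpha/2]$ into $L$ equal closed intervals $B_j$. Let $\psi_j$ be the symmetric tent function of height one supported on $B_j$. For $a\in[\frac34,\frac54]^L$, the function $\psi_a=\sum_ja_j\psi_j$ is $(10L/\alpha)$-Lipschitz. Extend it to be even and $2\pi$-periodic.

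By Jackson's theorem, convolution with a suitable even trigonometric polynomial of degree at most $k$ approximates every $\ell$-Lipschitz periodic function to within $O(\ell/k)$. We obtain cosine polynomials $\pi_a$, linear in $a$, of degree at most $k\le C_1L$, with $\|\pi_a-\psi_a\|_\infty\le1/8$. Here $C_1$ depends only on $d$. On the sphere, $\pi_a(\theta(v))$ is a polynomial of degree at most $k$ in $\langle v,o\rangle$.

**(II) Inverting the kernel.** Write $\lambda_l=\lambda_l(\beta)$, and set

$$b=\tfrac12\big(\cos\tfrac\alpha4-\cos\tfrac\alpha2\big),\qquad\varepsilon=e^{-b\beta},\qquad h_a=\varepsilon\lambda_0K_\beta^{-1}\pi_a.$$

The Bessel function $I_\nu(\beta)$ decreases in $\nu\ge0$ and satisfies $I_\nu=I_{\nu+2}+\frac{2(\nu+1)}\beta I_{\nu+1}$. Hence $\lambda_l\ge2^{-l}\lambda_0$ for $l\le k$, provided $2k+d\le\beta$. By (3), $\|h_a\|_\infty\le3\varepsilon(2\sqrt d)^k$.

Choose $\kappa$ with $C_1\kappa\le1/4$ and $C_1\kappa\log(2\sqrt d)\le b/2$. For large $\beta$ we then have $2k+d\le\beta$ and $\|h_a\|_\infty\le1/2$. So $w_a=(1+h_a)\mathbf 1_U$ is admissible in Lemma 3.

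**(III) The truncation error.** We have

$$K_\beta w_a/\lambda_0=1+\varepsilon\pi_a-t_a,\qquad t_a=K_\beta\big((1+h_a)\mathbf 1_{U^c}\big)/\lambda_0\ge0.$$

If $\theta(v)\le\alpha/2$ and $c\notin U$, then $\langle c,v\rangle\le\cos(\alpha/2)$. Also $\lambda_0\ge\sigma\{\theta\le\alpha/4\}\,e^{\beta\cos(\alpha/4)}$. Thus $t_a=O(\varepsilon^2)\le\varepsilon/8$ on $\{\theta\le\alpha/2\}$ for large $\beta$.

The function $E_a=\pi_a-t_a/\varepsilon$ depends only on $\theta$ and has the same maximizers as $K_\beta w_a$. It satisfies

$$E_a\le\psi_a+\tfrac18\ \text{ on }[0,\pi],\qquad E_a\ge\psi_a-\tfrac14\ \text{ on }[0,\alpha/2].$$

**(IV) Equalizing the peaks.** The number $\xi_j(a)=\max_{B_j}E_a$ is continuous in $a$, and $|\xi_j(a)-a_j|\le1/4$. So $a\mapsto(1+a_j-\xi_j(a))_j$ maps $[\frac34,\frac54]^L$ into itself. By Brouwer's theorem it has a fixed point, at which $\xi_j(a)=1$ for all $j$.

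Outside the intervals $B_j$ we have $E_a\le1/8$, so these $L$ maxima are global. A maximizer $\theta_j\in B_j$ has $\psi_j(\theta_j)\ge7/10$, and therefore lies in the middle half of $B_j$. This gives the stated spacing. ∎

**Proof of Theorem 2.** Let $1/\tau_d=\max\{1,\beta_0,1/\kappa\}$. Apply Lemma 4 with

$$L=\max\big\{1,\lfloor\min\{\kappa\beta,\ \alpha/(16\delta)\}\rfloor\big\}.$$

If $L\ge2$, points on different latitudes are at distance at least $\frac2\pi\cdot\frac\alpha{8L}>\delta$. Each latitude is a $(d-2)$-sphere of radius at least $\sin(\alpha/4)$. By a volume comparison, it contains a $\delta$-separated set of size at least $\kappa'\delta^{2-d}$, where $\kappa'>0$ depends only on $d$. Apply Lemma 3 to the union of these sets, and note that $L\ge\frac12\min\{\kappa\beta,\alpha/(16\delta)\}$. ∎

**Proof of Proposition 1.** First let $d=3$. Use the polar angle $\theta$ and an azimuth $\varphi$ about $o$. Let $P_c$ be uniform on the circle $\{\theta=\alpha\}$. Then

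$$G_\beta(\theta):=\mathbb E\,e^{\beta\langle c,v\rangle}=e^{\beta\cos\alpha\cos\theta}I_0(\beta\sin\alpha\sin\theta).$$

Its maximum lies in $[0,\pi/2]$. On this interval put $x=\sin^2\theta$. The product formula for $I_0$, over the positive zeros $j_r$ of the Bessel function $J_0$, gives

$$\log G_\beta=\beta\cos\alpha\sqrt{1-x}+\sum_r\log\big(1+x\beta^2\sin^2\alpha/j_r^2\big).$$

The second derivative in $x$ is negative, and the slope tends to $-\infty$ as $x\to1$. The slope at $x=0$ is $\beta^2/12-\beta/\sqrt6$, which is positive for $\beta\ge5$. So $G_\beta$ has a unique maximizer $\theta^*\in(0,\pi/2)$. Moreover, $G_\beta''<0$ on a compact interval $\Theta\subset(0,\pi/2)$ with $\theta^*$ in its interior.

Place the items at $(\vartheta,2\pi i/n)$, with $\vartheta\in\Theta$. On the consumer circle, $Z/n$ is a Riemann sum of a smooth periodic function. Thus $Z=nG_\beta(\vartheta)(1+O(n^{-2}))$, and

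$$nG_\beta(\vartheta)\,F(\theta,\varphi)=G_\beta(\theta)-\frac{G_{2\beta}(\theta)}{2nG_\beta(\vartheta)}+O(n^{-2})\tag{7}$$

in the $C^2$ norm in $(\theta,\varphi)$, uniformly in $\vartheta$.

By the intermediate value theorem, for large $n$ we can choose $\vartheta=\vartheta_n\to\theta^*$ so that $\partial_\theta F(\vartheta_n,0)=0$. Reflection symmetry gives $\partial_\varphi F(\vartheta_n,0)=0$. By rotational symmetry it suffices to check deviations from $s_n=(\vartheta_n,0)$.

By (7), the coordinate Hessian of $F$ on $\Theta\times[-\pi,\pi]$ has all eigenvalues at most $Cn^{-3}$. Hence $F(v)-F(s_n)\le C'n^{-3}\|v-s_n\|^2$ there. For $\theta(v)\notin\Theta$ and large $n$, (7) gives $F(v)<F(s_n)$.

Finally, $|q_v-q_{s_n}|\ge\beta e^{-2\beta}|\langle c,v-s_n\rangle|/n$, the matrix $\mathbb E[cc^\top]$ is positive definite, and $p_n^v\le1/4$ for large $n$. The expectation subtracted in (1) is therefore at least a positive constant times $n^{-2}\|v-s_n\|^2$. So the profile is a strict PNE for large $n$.

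For $d>3$, pad all vectors with zeros. A deviation outside $\mathbb R^3$ has the same scores as its projection $v'$, where $\|v'\|<1$. For some $t>0$, the vector $v'+to\in\mathbb R^3$ has unit norm, and it scores strictly higher with every consumer. Such deviations therefore also lose strictly. ∎

### A.4 Realizing arbitrary profiles

Put $D_l=\lambda_l(2\beta)/(2n\lambda_l(\beta))$. Comparing the series (2) with its first term gives

$$\frac{2^l}{2n}\le D_l\le e^{\beta^2}\frac{2^l}{2n}.\tag{8}$$

**Proof of Theorem 4.** Write $\gamma=\gamma_n$. Let $f_l$ denote the $\mathcal H_l$-component of $f$. We work in the Banach space with norm

$$\|f\|_*=\sum_{l\ge0}d^{l/2}\|f_l\|_2.$$

By (3), its elements are continuous and $\|f\|_\infty\le\|f\|_*$.

Multiplication by $\langle c,s_j\rangle$ is a contraction on $L^2$ that maps $\mathcal H_l$ into $\mathcal H_{l-1}\oplus\mathcal H_{l+1}$. Its operator norm for $\|\cdot\|_*$ is therefore at most $2\sqrt d$. Expanding the exponentials shows that multiplication by $z=Z/n-1$ has norm at most

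$$e^{2\sqrt d\,\beta}-1\le e^{\gamma/8}-1\le\gamma/6.$$

Since $e^{\beta^2}\le1+\gamma/2$, (8) gives $|1-D_l|\ge\gamma/2$ for every $l$. The operator $R$ that multiplies $\mathcal H_l$ by $(1-D_l)^{-1}$ thus has norm at most $2/\gamma$. So $f\mapsto R(zf)$ has norm at most $1/3$, and the equation

$$\omega=1-R(z\omega)$$

has a solution with $\|\omega-1\|_*\le1/2$. In particular, $\omega$ is positive and continuous.

Let $P_c$ have density proportional to $Z^2\omega$. The landscape is a positive multiple of $K_\beta(Z\omega)-\frac12K_{2\beta}\omega$. For $l\ge1$, the $\mathcal H_l$-component of this function is

$$n\lambda_l(\beta)\big[(1-D_l)\omega_l+(z\omega)_l\big]=0.$$

Hence $F$ is constant on the sphere. Since $e^{2\beta}<2\le n-1$, Lemma 1 applies. ∎

**Proof of Theorem 5.** We construct a linear combination of the first-order conditions whose integrand has the same strict sign for every consumer.

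Write $2n=2^k$. Then $k\ge6$ and $n/2\ge2k$. Put $b=\beta/2$, and for $l\in\mathbb Z$ write

$$I_l=I_{|l|}(\beta)=\frac{b^{|l|}}{|l|!}\Big(1+\frac{b^2}{|l|+1}+O(b^4)\Big),\qquad D_{-l}=D_l.$$

Consider profiles with items at angles $\pm\theta_j$, where $0<\theta_1<\dots<\theta_{n/2}<\pi$. Set $m_l=\frac2n\sum_j\cos l\theta_j$. A consumer at angle $t$ then has $Z(t)=n\sum_lI_lm_le^{\mathrm ilt}$.

The matrix $(\sin l\theta_j)_{1\le l,j\le2k}$ is invertible, because $\sin l\theta/\sin\theta$ is a polynomial of degree $l-1$ in $\cos\theta$. All estimates below are for fixed $n$ and $b\to0$, uniformly on compact sets of such profiles.

**(I) A certificate.** For $a\in\mathbb R^{2k}$ and a function $f$ of the item angle $\theta$, let

$$\Lambda f=\sum_{j=1}^{2k}a_j\big(f'(\theta_j)-f'(-\theta_j)\big).$$

Define

$$\Psi(t)=\frac1{nI_k}\,\Lambda\Big[Z(t)e^{\beta\cos(t-\theta)}-\tfrac12e^{2\beta\cos(t-\theta)}\Big].$$

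At a critical point, Lemma 1 gives $0=\Lambda F=nI_k\,\mathbb E[\Psi/Z^2]$. It therefore suffices to find a profile and a vector $a$ for which $\Psi$ has no zero on the circle.

Put $\phi_l=\Lambda e^{-\mathrm il\theta}=-2l\sum_ja_j\sin l\theta_j$ and $x_l=I_l\phi_l/I_k$. These numbers are real and even in $l$, and $x_0=0$. The Fourier coefficients of $\Psi$ are

$$\Psi_l=\Psi_{-l}=\sum_{j\in\mathbb Z}I_{l-j}m_{l-j}x_j-D_lx_l.\tag{9}$$

**(II) Removing the low harmonics other than $0$ and $k$.** Since the sine matrix is invertible, we can prescribe $x_1,\dots,x_{2k}$ freely. Write $x_l=b^{|l-k|}y_l$ for these indices, with $y_k=1$. Then $\phi_1,\dots,\phi_{2k}$ are $O(\|y\|)$, and so is $a$. It follows that

$$|x_j|\le C\,b^{\,||j|-k|}\,\|y\|\qquad\text{for all }j\in\mathbb Z.$$

The $j$-th summand in (9) is thus $O(b^{|l-j|+||j|-k|}\|y\|)$. For $l\ge1$, this exponent equals $|l-k|$ if $j$ lies between $l$ and $k$ inclusive. Otherwise it is larger by at least two. Using (8), for $1\le l\le2k$ with $l\ne k$ we obtain

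$$b^{-|l-k|}\Psi_l=(1-2^{l-k})y_l+\sum_j\frac{m_{l-j}}{|l-j|!}\,y_j+O(b^2\|y\|).\tag{10}$$

The sum runs over $j$ between $l$ and $k$, including $k$ and excluding $l$. The error term is linear in $y$.

Ordered by $|l-k|$, the leading system in (10) is triangular with non-zero diagonal. For small $b$, the equations $\Psi_l=0$ for these $l$ therefore have a unique solution. It depends continuously on the profile and satisfies $y_l=Y_l+O(b^2)$, where $Y_l$ is a polynomial in $m_1,\dots,m_{|l-k|}$. In particular,

$$Y_k=1,\qquad Y_{k-1}=-2m_1,\qquad Y_{k+1}=m_1.$$

**(III) The remaining harmonics.** We have $I_0=1+b^2+O(b^4)$ and $D_k=1+3b^2/(k+1)+O(b^4)$. For the solution just found, (9) gives

$$\Psi_k=I_0-D_k+b^2m_1(Y_{k-1}+Y_{k+1})+O(b^4)=b^2\Big(\frac{k-2}{k+1}-m_1^2\Big)+O(b^4).\tag{11}$$

It also gives

$$\Psi_0=2b^kQ+O(b^{k+2}),\qquad Q=\sum_{j=1}^k\frac{m_jY_j}{j!}.$$

Note that $Q$ equals $m_k/k!$ plus a polynomial in $m_1,\dots,m_{k-1}$. Finally, (8) and the bound on the summands give $|\Psi_l|\le C2^lb^{l-k}$ for $l>2k$. Hence $\sum_{|l|>2k}|\Psi_l|=O(b^{k+1})$.

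**(IV) Choosing the profile.** On our family of profiles, $m_1$ takes every value in $(-1,1)$. Choose a profile with $m_1=\sqrt{(k-2)/(k+1)}$. The map from profiles to $(m_1,\dots,m_k)$ is a submersion, again by invertibility of the sine matrix. We can therefore perturb $m_k$, keeping $m_1,\dots,m_{k-1}$ fixed, so that $Q\ne0$.

Through the resulting profile, take a short compact arc on which $Q\neq0$ and at whose two ends $\frac{k-2}{k+1}-m_1^2$ has opposite signs. This arc does not depend on $b$. By (11) and the intermediate value theorem, for every small $b$ some profile on the arc has $\Psi_k=0$. For that profile,

$$\Psi(t)=2b^kQ+O(b^{k+1})$$

uniformly in $t$. Since $|Q|$ is bounded away from zero on the arc, $\Psi$ has no zero once $b$ is small enough. ∎

Corollary 2 follows directly from Theorems 4 and 5.
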